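# Generic Uniqueness and Persistent Nonuniqueness of Optimal Clusterings in Generalized Multi-Source Weber Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the generalized multi-source Weber problem has only one optimal clustering for almost all positions of the demand points. First, we show that it does for every strictly convex Minkowski gauge, without smoothness or symmetry. For an arbitrary gauge, we show that the no-tie hypothesis of the known optimality conditions holds at every global solution for almost all data. Second, we prove that uniqueness fails on an open set of data for every polyhedral norm in dimension at least three, and for the taxicab and maximum norms in the plane. For these norms, random data with proportionally many centers have exponentially many optimal clusterings with high probability.

## 1. Introduction

The single-source Weber problem seeks a point whose total distance to given demand points is least. In the Euclidean case this point is unique unless the demand points are collinear [10]. The multi-source problem must also decide which demand points share a facility. This decision, the clustering, is the source of its nonconvexity and is often the output of main interest.

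The qualitative theory of the Euclidean problem was developed in [2]. Long, Nam, Tran and Van [8] extended it to Minkowski gauges. They proved that the global solution set is nonempty and compact. They also characterized local solutions under the hypothesis that no demand point has two nearest centers [8, Theorem 3.9], a hypothesis retained in [7, Theorem 4.12]. Their example on the unit square has several optimal clusterings for each of the norms $\ell_1$, $\ell_2$ and $\ell_\infty$ [8, Example 5.2]. Competing clusterings also cause the failure of lower semicontinuity in [5, Example 4.4]. The closest uniqueness result is [6, Theorem 2.10]. It assumes convex constraints under which no feasible point has a tie, so that the clustering is fixed in advance.

These results raise a question: *are ties and competing clusterings accidents of special data, or can they survive all small perturbations?* For sum-of-squares clustering, generic uniqueness is immediate, because different partitions have different polynomial costs. That argument fails here, even in the Euclidean plane. Serving the vertices of a convex quadrilateral from one center costs exactly as much as serving its two diagonal pairs separately. Two quadrilaterals therefore give two partitions into three clusters whose costs agree on an open set of data.

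We prove that ties at global solutions are exceptional for every gauge. Competing clusterings are exceptional for every strictly convex gauge. The key fact is that, for such a gauge, the dual multipliers determine the clustering. In contrast, competing clusterings persist for every polyhedral norm in dimension at least three, and for $\ell_1$ and $\ell_\infty$ in the plane. To our knowledge, the uniqueness theorem is new even for the Euclidean norm. An analogous theorem for planar Euclidean Steiner trees was proved in [1] using analyticity, which is not available for general gauges.

Section 2 collects the notation and standard tools. Section 3 treats ties and strictly convex gauges. Section 4 treats polyhedral norms and random data, and Section 5 concludes.

## 2. Preliminaries

Let $n\ge2$, and let $F\subset\mathbb R^n$ be compact and convex with $0\in\operatorname{int}F$. Write $\rho(z)=\inf\{t\ge0\mid z\in tF\}$ for its gauge and $F^\circ$ for its polar. Then
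$$\partial\rho(z)=\{u\in F^\circ\mid\langle u,z\rangle=\rho(z)\}.$$
Given $a=(a^1,\dots,a^m)\in\mathbb R^{nm}$ and $1\le k\le m$, the problem is
$$V_k(a)=\min_{x\in\mathbb R^{nk}}f(x,a),\qquad f(x,a)=\sum_{i=1}^m\min_{1\le\ell\le k}\rho(x^\ell-a^i).\tag{1}$$
Let $\mathcal D$ be the open set of data $a$ whose points are pairwise distinct.

A *clustering* is an unordered partition $P$ of $\{1,\dots,m\}$ into nonempty blocks. Its cost is the finite convex function
$$v_P(a)=\sum_{C\in P}\ \min_{z\in\mathbb R^n}\sum_{i\in C}\rho(z-a^i).$$
Let $W_C(a)$ be the nonempty compact convex set of minimizers for the block $C$. Clearly $V_k=\min_{|P|\le k}v_P$. A clustering attaining this minimum at $a$ is *optimal*, and $N_k(a)$ denotes the number of optimal clusterings.

A vector $x$ has a *tie* if some demand point has two nearest centers $x^\ell,x^r$ with $\ell\ne r$. We say that $x$ *induces* $P$ if $P$ results from assigning each demand point to one of its nearest centers. Always choosing the smallest index gives the *natural clustering* of [8], with empty classes discarded.

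**Lemma 2.1.**

(a) *If a local solution $x$ induces $P$, then the center of each block $C$ lies in $W_C(a)$, and $f(x,a)=v_P(a)$.*

(b) *If $P$ is optimal, then any points $z_C\in W_C(a)$, repeated if $|P|<k$, form a global solution that induces $P$.*

(c) *If $a\in\mathcal D$, then every optimal clustering has $k$ blocks, and every global solution has distinct components.*

*Proof.* (a) The cost of a fixed assignment is a convex function of the centers. It majorizes $f(\cdot,a)$ and equals it at $x$. Hence $x$ minimizes it locally, and so globally.

(b) This follows from $V_k(a)\le f(x,a)\le v_P(a)=V_k(a)$.

(c) With $k-1$ centers some demand point has positive cost, and placing a new center there lowers the objective. Thus $V_k(a)<V_{k-1}(a)$ for $k\ge2$; compare [8, Proposition 3.6]. ∎

**Definition 2.2.** A clustering $P$ is *stationary* at $a$ if there are pairwise distinct points $z_C\in W_C(a)$ such that
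$$\rho(z_C-a^i)\le\rho(z_{C'}-a^i)\quad\text{for all }C,C'\in P,\ i\in C.$$
A vector $u=(u^1,\dots,u^m)$ is a *multiplier* of $P$ at $a$ if $-u\in\partial v_P(a)$.

By Lemma 2.1, optimal clusterings at $a\in\mathcal D$ are stationary. So is the natural clustering of any local solution, since among coinciding centers only the first can receive points.

The next lemma is the classical optimality condition for the Weber problem; see [3].

**Lemma 2.3.** *Given $u$ and points $z_C$ for $C\in P$, the conditions*
$$\sum_{i\in C}u^i=0,\qquad u^i\in\partial\rho(z_C-a^i)\qquad(C\in P,\ i\in C)\tag{2}$$
*hold if and only if $u$ is a multiplier of $P$ and every $z_C$ lies in $W_C(a)$. In that case $v_P(a)=-\langle u,a\rangle$.*

*Proof.* Put $\Phi(z,a)=\sum_C\sum_{i\in C}\rho(z_C-a^i)$. By the sum and chain rules, (2) says that $(0,-u)\in\partial\Phi(z,a)$. This means that $(z,a)$ minimizes $\Phi(z',a')+\langle u,a'\rangle$. Since $v_P=\min_z\Phi(z,\cdot)$, the equivalence follows. Finally,
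$$v_P(a)=\sum_C\sum_{i\in C}\langle u^i,z_C-a^i\rangle=-\langle u,a\rangle.\qquad∎$$

We call $a\in\mathcal D$ *regular* if all the convex functions $\max\{v_P,v_Q\}$ are differentiable at $a$. By [11], the nondifferentiability set of a finite convex function on a Euclidean space is covered by countably many Lipschitz hypersurfaces. The same is therefore true of the nonregular data. In particular, almost every $a$ is regular.

**Lemma 2.4.** *If $a$ is regular and $v_P(a)=v_Q(a)$, then $P$ and $Q$ have a common multiplier at $a$.*

*Proof.* The nonempty sets $\partial v_P(a)$ and $\partial v_Q(a)$ are contained in the singleton $\partial\max\{v_P,v_Q\}(a)$. ∎

The set $F$ is *strictly convex* if its boundary contains no nondegenerate segment. Equivalently, each nonzero linear functional has a unique maximizer on $F$.

**Lemma 2.5.** *Let $F$ be strictly convex and $p\ne0$. If $\partial\rho(p)\cap\partial\rho(q)\ne\emptyset$, or if $\rho(p+q)=\rho(p)+\rho(q)$, then $q=\frac{\rho(q)}{\rho(p)}p$.*

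*Proof.* Under the second hypothesis, every $u\in\partial\rho(p+q)$ is a common subgradient at $p$ and $q$. If $u$ is a common subgradient and $q\neq0$, then $p/\rho(p)$ and $q/\rho(q)$ both maximize the nonzero functional $\langle u,\cdot\rangle$ on $F$. Hence they coincide. ∎

## 3. Generic Properties of Optimal Solutions

### 3.1. Arbitrary Gauges

For a polyhedral gauge, the set of points equidistant from two centers may have interior points. Nevertheless, optimality rules out ties for regular data.

**Theorem 3.1.** *Let $a$ be regular and let $x$ be a local solution of (1). If $x^\ell$ and $x^r$, with $\ell\ne r$, are both nearest to $a^i$, then $x^\ell=x^r=a^i$. Consequently, no global solution has a tie, and the global solution set is a disjoint union of $k!\,N_k(a)$ nonempty compact convex sets.*

*Proof.* Take two nearest-center assignments that differ only in sending $a^i$ to $x^\ell$ or to $x^r$. The resulting clusterings $P$ and $Q$ both have cost $f(x,a)$, so they have a common multiplier $u$.

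Let $C\in P$ contain $i$. Then $C\setminus\{i\}$ is empty or is a block of $Q$. Subtracting the two sums in (2) gives $u^i=0$. Hence
$$\rho(x^r-a^i)=\rho(x^\ell-a^i)=\langle u^i,x^\ell-a^i\rangle=0.$$
Global solutions have distinct components, so they have no ties.

By Lemma 2.1, the global solution set is the union of the products $W_{C_1}(a)\times\dots\times W_{C_k}(a)$ over all orderings of all optimal clusterings. A point in two such products would have a tie. ∎

Thus, for almost all data, the hypothesis of [8, Theorem 3.9] holds at every local solution with distinct components.

### 3.2. Strictly Convex Gauges

Differentiating a value function is a classical route to uniqueness. Here it yields only a common multiplier, which records the direction from each demand point to its center. The following theorem recovers the clustering from this information. It needs no general position assumption.

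**Theorem 3.2.** *Let $F$ be strictly convex and $a\in\mathcal D$. If two stationary clusterings $P$ and $Q$ have a common multiplier at $a$, then $P=Q$.*

*Proof.* Let $u$ be the common multiplier. Form the bipartite graph on the disjoint union of $P$ and $Q$ in which two blocks are adjacent when they intersect. Each vertex $B$ has a center $z_B$ from Definition 2.2, and (2) holds for all these centers.

For adjacent $B$ and $B'$, draw an arc $B\to B'$ if some $i\in B\cap B'$ satisfies
$$\rho(z_B-a^i)\le\rho(z_{B'}-a^i).$$
We call $i$ a *witness* of the arc. Every edge carries at least one of its two possible arcs. By Lemma 2.5, a witness satisfies $z_B\in[a^i,z_{B'}]$, and hence
$$\rho(z_{B'}-a^i)=\rho(z_B-a^i)+\rho(z_{B'}-z_B),\qquad u^i\in\partial\rho(z_{B'}-z_B).\tag{3}$$
If $B''$ belongs to the same clustering as $B'$, then (3), stationarity and subadditivity give
$$\rho(z_B-a^i)+\rho(z_{B'}-z_B)\le\rho(z_{B''}-a^i)\le\rho(z_B-a^i)+\rho(z_{B''}-z_B).\tag{4}$$

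*Step 1: each vertex has at most one outgoing arc.* Suppose that $B\to B'$ and $B\to B''$ with $B'\ne B''$. Applying (4) to both arcs gives
$$\rho(z_{B'}-z_B)=\rho(z_{B''}-z_B).$$
The two witnesses correspond to distinct points. By symmetry, we may assume that the witness $i$ of $B\to B'$ satisfies $a^i\ne z_B$.

Equality now holds throughout (4). By (3) and Lemma 2.5, the vectors $z_{B'}-z_B$ and $z_{B''}-z_B$ are the same multiple of $z_B-a^i$. Thus $z_{B'}=z_{B''}$, contrary to Definition 2.2.

*Step 2: the edge at a leaf carries both arcs.* If $B'$ is the only neighbor of $B$, then $B\subset B'$, and
$$\sum_{i\in B}\big[\rho(z_{B'}-a^i)-\rho(z_B-a^i)\big]=\Big\langle\sum_{i\in B}u^i,\ z_{B'}-z_B\Big\rangle=0.$$
So some term is nonnegative and some term is nonpositive.

*Step 3: a component with $s\ge3$ vertices is a directed cycle.* Suppose that it has $e$ edges and $t$ leaves. Distinct leaves lie on distinct edges, so Steps 1 and 2 give $e+t\le s$. A tree would have $e=s-1$ and $t\ge2$. Hence $e=s$ and $t=0$, and the component is a cycle. Each edge carries exactly one arc, and each vertex emits exactly one. We may therefore write the component as
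$$B_0\to B_1\to\dots\to B_s=B_0,$$
where $s\ge4$ is even.

*Step 4: such a cycle is impossible.* With indices modulo $s$, put
$$z_j=z_{B_j},\qquad e_j=z_{j+1}-z_j,\qquad D_j=B_j\cap B_{j+1},\qquad U_j=\sum_{i\in D_j}u^i.$$
There is no arc $B_{j+1}\to B_j$. Hence $e_j\ne0$, and every $i\in D_j$ is a witness of $B_j\to B_{j+1}$. Averaging in (3) gives $U_j/|D_j|\in\partial\rho(e_j)$. Thus $U_j\ne0$, and $e_j/\rho(e_j)$ is the unique maximizer of $\langle U_j,\cdot\rangle$ on $F$.

Since $B_j$ is the disjoint union of $D_{j-1}$ and $D_j$, we have $U_j=-U_{j-1}$. So $e_j/\rho(e_j)$ takes one value $d_0$ for even $j$ and one value $d_1$ for odd $j$. Because $\sum_je_j=0$, the vector $d_1$ is a negative multiple of $d_0$.

Let $j$ be even. Both $z_j-z_{j+1}$ and $z_{j+2}-z_{j+1}$ are positive multiples of $d_1$. Applying (4) to the arc $B_{j+1}\to B_{j+2}$ gives
$$\rho(z_{j+2}-z_{j+1})\le\rho(z_j-z_{j+1}).$$
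As $z_{j+2}\ne z_j$, it follows that $z_{j+2}-z_j$ is a positive multiple of $d_0$. These vectors sum to zero over even $j$, a contradiction.

The graph has no isolated vertices, so every component is a single edge. This means that $P=Q$. ∎

We can now prove the first main result.

**Theorem 3.3.** *Let $F$ be strictly convex, and put $\mathcal G=\{a\in\mathcal D\mid N_k(a)=1\}$.*

(a) *If $a$ is regular, then distinct stationary clusterings have distinct costs. In particular, local solutions with the same objective value have the same natural clustering.*

(b) *If $V_k$ is differentiable at $a\in\mathcal D$, then $a\in\mathcal G$. The converse holds when $\rho$ is differentiable away from the origin.*

(c) *The set $\mathcal G$ is open and has full measure. Its complement is covered by countably many Lipschitz hypersurfaces, and has Hausdorff dimension exactly $nm-1$ when $1<k<m$.*

(d) *If $a\in\mathcal G$ has no three collinear points, then the global solution is unique up to permutation, except that the center of a two-point cluster may range over a segment.*

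*Proof.* (a) Combine Lemma 2.4 and Theorem 3.2.

(b) If $P$ is optimal, then $V_k\le v_P$, with equality at $a$. Comparing directional derivatives gives $\nabla V_k(a)\in\partial v_P(a)$. All optimal clusterings thus share a multiplier, and Theorem 3.2 applies.

Conversely, if $P$ is the only optimal clustering, then $V_k=v_P$ near $a$. Fix $z_C\in W_C(a)$. For smooth $\rho$, condition (2) determines $u^i$ whenever $a^i\ne z_C$. Each block has at most one remaining index, and the zero sum determines that component. Hence $\partial v_P(a)$ is a singleton.

(c) By continuity, the set $\mathcal G_P\subset\mathcal D$ on which $P$ is the only optimal clustering is open. The set $\mathcal G$ is the disjoint union of these sets, and by (a) it contains all regular data.

For the lower bound on the dimension, let $1<k<m$. No partition into $k$ blocks is invariant under all relabelings of the points. So two different sets $\mathcal G_P$ and $\mathcal G_Q$ are nonempty. Choose a ball $B\subset\mathcal G_P$ and a translate $B+h\subset\mathcal G_Q$. Each segment $[b,b+h]$ with $b\in B$ meets the complement of $\mathcal G$. The projection of that complement onto $h^\perp$ therefore has nonempty interior.

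(d) If $W_C(a)$ contains distinct points $z$ and $z'$, then Lemmas 2.3 and 2.5 place every $a^i$, $i\in C$, on the line through them. A one-point block has a unique center, so $|C|=2$. Then $W_C(a)$ lies on the line through its two demand points. ∎

For planar norms, the generic property in (a) characterizes strict convexity.

**Proposition 3.4.** *Let $\rho$ be a norm on $\mathbb R^2$ whose unit ball is not strictly convex. For $m=6$ and $k=2$, there is a nonempty open set of data admitting two local solutions with equal values and different natural clusterings.*

*Proof.* After a linear change of coordinates, $\{1\}\times[-1,1]$ is a maximal boundary segment of $F$. Then $\rho(s,t)\ge|s|$, with equality exactly when $|t|\le|s|$.

Take the points $(\pm3,-4)$, $(\pm3,0)$, $(\pm3,4)$ and the center systems
$$x=\big((0,-2),(0,4)\big),\qquad x'=\big((0,-4),(0,2)\big).$$
Neither has a tie. The first joins the middle pair to the lower pair, and the second joins it to the upper pair. In both, each difference between a center and one of its points lies in the open set $\{|t|<|s|\}$. So (2) holds with $u^i=(\mp1,0)$ at the points with first coordinate $\pm3$.

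These facts persist, with the same centers, under small perturbations of the data. Lemma 2.3 and the absence of ties show that $x$ and $x'$ are local solutions, both with value $-\langle u,a\rangle$. ∎

Generic uniqueness does not extend to the constrained model of [8, Section 4.2].

**Example 3.5.** In the Euclidean plane, require $x^1=0$ and $\|x^2\|_2\le1$. Take three demand points near the vertices of an equilateral triangle inscribed in the circle of radius $2$ about the origin. We measure savings against serving all three from $0$.

Serving one point from $x^2$ saves exactly $1$ at best, whichever point is chosen. Serving two saves at most $\|a^i\|_2+\|a^j\|_2-\|a^i-a^j\|_2$, which is close to $4-2\sqrt3<1$. Serving three saves at most half the sum of these three bounds, which is close to $6-3\sqrt3<1$. So there are three optimal clusterings on an open set of data.

## 4. Nonuniqueness for Polyhedral Norms

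In this section $F=-F$ is a polytope. We write $\|\cdot\|$ for $\rho$, and all lengths and distances refer to this norm.

### 4.1. Open Sets of Data with Two Optimal Clusterings

The following definition includes two inequalities that will be needed for random data.

**Definition 4.1.** Let $2\le k_0<m_0$ and $0<\alpha<\beta$. A *switch* is a nonempty bounded open set $\mathcal U$ of $m_0$-tuples of distinct points such that every $b\in\mathcal U$ satisfies
$$N_{k_0}(b)=2,\qquad V_j(b)-V_{j+1}(b)\ \begin{cases}>\beta,&1\le j<k_0,\\ <\alpha,&k_0\le j<m_0.\end{cases}\tag{5}$$

One degenerate configuration is enough to produce a switch.

**Lemma 4.2.** *Suppose that $a\in\mathbb R^{nm_0}$, possibly with repeated points, satisfies (5). Suppose also that its two optimal clusterings $P$ and $Q$ have a common multiplier $u$ whose components are vertices of $F^\circ$. Then there is a switch with the same parameters.*

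*Proof.* Each convex cone $K_i=\{z\mid\langle u^i,z\rangle=\|z\|\}$ has an interior point $\kappa_i$. Fix $z_C\in W_C(a)$ for all blocks of $P$ and $Q$. Then $z_C-a^i\in K_i$ for $i\in C$.

Let $\mathcal O$ be the open set of all $b$ with $z_C-b^i\in\operatorname{int}K_i$ for all these pairs $(C,i)$. It contains $(a^i-\varepsilon\kappa_i)_i$ for every $\varepsilon>0$. On $\mathcal O$, Lemma 2.3 gives
$$v_P(b)=-\langle u,b\rangle=v_Q(b).$$
Near $a$, all other clusterings with at most $k_0$ blocks remain more expensive, and the inequalities in (5) persist. Intersecting $\mathcal O$ with $\mathcal D$ and a small open ball about $a$ gives a switch. ∎

We will build multipliers from pairs of points. Given $p$ and $q$, choose a vertex $e$ of $F^\circ$ with $\langle e,q-p\rangle=\|q-p\|$. Then
$$\|z-p\|+\|q-z\|=\|q-p\|\quad\Longrightarrow\quad e\in\partial\rho(z-p),\quad -e\in\partial\rho(z-q).\tag{6}$$

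The planar example uses the two familiar pinwheel tilings of a $4\times4$ board by T-tetrominoes.

**Proposition 4.3.** *The taxicab and maximum norms on $\mathbb R^2$ admit a switch with $m_0=16$ and $k_0=4$.*

*Proof.* The two norms are linearly isometric, so consider the taxicab norm and the grid $\{0,1,2,3\}^2$. Every block has a coordinatewise median in the grid. We may therefore restrict the centers to the grid. This gives $V_j\ge16-j$, with equality exactly when some $j$ grid points have the whole grid within distance $1$.

Suppose that four grid points have this property. Each corner needs its own center, so all four centers lie on the boundary. A boundary center covers at most four points, and a corner center covers only three. Hence no center is a corner, and the four covered sets are disjoint.

If $(1,0)$ is a center, disjointness successively forces $(3,1)$, $(2,3)$ and $(0,2)$. These four points do cover the grid. Otherwise $(0,1)$ is a center, and we obtain the mirror image. Thus $N_4=2$, and $V_j=16-j$ for $j\ge4$.

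With $j\le3$ centers at most $15$ points are covered, so some point is at distance at least $2$ from all of them. Adding a center there shows that $V_j-V_{j+1}\ge2$. So (5) holds with $\alpha=5/4$ and $\beta=7/4$.

Split the grid into eight pairs: each corner with its diagonal neighbor, and the two middle points of each side. In either optimal clustering, every block is the union of two of these pairs. Its center satisfies the hypothesis of (6) for both. For example, the block centered at $(1,0)$ is
$$\{(0,0),(1,1)\}\cup\{(1,0),(2,0)\}.$$
Giving each pair the vectors $e,-e$ from (6) defines a common multiplier, and Lemma 4.2 applies. ∎

In higher dimensions we use repeated points to hold the centers near prescribed segments.

**Lemma 4.4.** *Let $d$ be a vertex of $F$, and let $\Sigma_j=[y_j,z_j]$, $1\le j\le k$, be $k\ge2$ nondegenerate segments parallel to $d$. Assume that their total length $\lambda$ and the least distance $\Delta$ between two of them satisfy $\lambda<\Delta/2$. Let $b$ be a finite list of points such that:*

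(i) *the function $g=f(\cdot,b)$ has exactly two minimizers on $\Sigma=\prod_j\Sigma_j$, namely $y=(y_j)$ and $z=(z_j)$;*

(ii) *neither $y$ nor $z$ has a tie for the data $b$, and some point of $b$ is assigned to different indices by $y$ and $z$;*

(iii) *one family of vertices of $F^\circ$ satisfies (2) for both assignments, with centers $y$ and $z$ respectively.*

*Then there is a switch with $k_0=k$.*

*Proof.* Add $M$ copies of each of the $2k$ endpoints to $b$. The objective becomes $Mh+g$, where $h$ is the objective for one copy of the endpoints.

If $h(x)<\Delta$, no center is nearest to endpoints of two different segments. After relabeling the centers, we therefore have
$$h(x)=\sum_j\big(\|x^j-y_j\|+\|z_j-x^j\|\big)\ge\lambda.\tag{7}$$
Equality holds only for $x\in\Sigma$. Indeed, equality in the $j$th triangle inequality, with $x^j\ne y_j,z_j$, expresses $\pm d$ as a proper convex combination of the unit vectors along $x^j-y_j$ and $z_j-x^j$. Both unit vectors must then equal this vertex.

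For each $M$, let $x_M$ be any global solution. From
$$Mh(x_M)+g(x_M)\le M\lambda+g(y)$$
we obtain $h(x_M)\to\lambda$ and $g(x_M)\le g(y)$. After the relabeling in (7), the sequence is bounded. By (i), its only possible limit points are $y$ and $z$.

Neither $y$ nor $z$ has a tie for the enlarged data, by (ii) and $\lambda<\Delta$. Let $P\ne Q$ be the clusterings they induce. Since the locations of the demand points do not depend on $M$, every optimal clustering is $P$ or $Q$ once $M$ is large.

Use (6) on each copy of each pair $y_j,z_j$, and use (iii) on $b$. This gives a common multiplier of $P$ and $Q$ consisting of vertices. In particular, their costs agree, so both are optimal.

With $j<k$ centers, some $y_\ell$ is at distance at least $\Delta/2$ from all of them. Hence $V_j-V_{j+1}\ge M\Delta/2$. For $j\ge k$ we have
$$V_j-V_{j+1}\le V_k\le M\lambda+g(y),$$
which is less than $M\Delta/2$ for large $M$. So (5) holds for suitable $\alpha<\beta$, and Lemma 4.2 applies. ∎

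**Theorem 4.5.** *Every polyhedral norm on $\mathbb R^n$, $n\ge3$, admits a switch. If some vertex of $F$, viewed as a vector, is parallel to no facet, one can take $k_0=2$. This is the case for $\ell_1$ and $\ell_\infty$.*

*Proof.* Fix a vertex $d$ of $F$. We verify the hypotheses of Lemma 4.4 in two cases.

*Case 1: no facet is parallel to $d$.* The outer normals of the facets take both signs on $d$, and the adjacency graph of the facets is connected. So two adjacent facets correspond to vertices $u,u'$ of $F^\circ$ with
$$\langle u,d\rangle<0<\langle u',d\rangle.$$
Their common face has dimension $n-2\ge1$. Choose distinct points $w_1,w_2$ in it. Testing with $u$ and $u'$ gives
$$\|w_j\|=1,\qquad\|w_j+td\|>1\quad(t\ne0).\tag{8}$$

For small $\sigma>0$, let $\Sigma_j=[w_j,w_j+\sigma d]$, and let $b$ consist of
$$p=0,\qquad q=w_1+w_2,\qquad p'=p+\sigma d,\qquad q'=q+\sigma d.$$
By (8), the distances from $w_j+td$ to $p$ and $q$ are at least $1$, with equality exactly when $t=0$. Its distances to $p'$ and $q'$ are at least $1$, with equality exactly when $t=\sigma$. Thus the only minimizers of $g$ on $\Sigma$ are
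$$y=(w_1,\ w_2+\sigma d),\qquad z=(w_1+\sigma d,\ w_2),$$
and (ii) holds. For (iii), give $u$ to $p,p'$ and $-u$ to $q,q'$.

*Case 2: a facet $K$ is parallel to $d$.* Let $u$ be the corresponding vertex of $F^\circ$. Since $\dim K\ge2$, there are two distinct lines parallel to $d$ through relative interior points of $K$. They meet $F$ in nondegenerate segments $J_1,J_2\subset K$.

On each line, the disjoint balls $F$ and $F+3d$ leave a gap of length between $1$ and $3$. Cut the closure of each gap into $2N+1$ consecutive closed segments, alternately *short* and *long*, with the first and last short. The short segments have length $\sigma$, and the long segments on a given line have equal length.

For each long segment, take the image of $F$ under the translation and positive dilation that carry $J_1$ onto it. This ball meets the line of the segment exactly in that segment, and its radius is $O(1/N)$. Fix $N$ so large that, for all small $\sigma$, each such ball misses the other line.

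There are $k=2N+2$ short segments. Including $F$ and $F+3d$, there are also $k$ balls. Segments and balls alternate around a cycle that runs along one line and returns along the other. Label them $\Sigma_j=[y_j,z_j]$ and $p_j+r_jF$, with indices modulo $k$, so that
$$(p_j+r_jF)\cap\bigcup_\ell\Sigma_\ell=\{z_j,y_{j+1}\}\subset p_j+r_jK.\tag{9}$$

Put $\tau=\sigma/\operatorname{length}(J_1)$, and choose $q_j$ with $q_j-\Sigma_j=\tau J_1$. As $\sigma\to0$, the separation $\Delta$ stays bounded away from zero. Fix $\sigma$ with $k\sigma<\Delta/2$ and $\tau<\Delta/2$. Then $q_j$ is at distance $\tau$ from every point of $\Sigma_j$, and it is farther from all the other short segments.

Let $b$ consist of all the points $p_j$ and $q_j$. By (9), every $x\in\Sigma$ satisfies
$$g(x)\ge k\tau+\sum_jr_j.$$
Equality holds exactly when, for every $j$, either $x^j=z_j$ or $x^{j+1}=y_{j+1}$. If some $x^j\ne z_j$, this forces $x^{j+1}=y_{j+1}\ne z_{j+1}$, and so on around the cycle. Hence the only minimizers are $y$ and $z$.

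By (9), the unique center nearest to $p_j$ has index $j$ under $z$ and index $j+1$ under $y$. This gives (ii). In both assignments, each center serves one of the points $p_j$ and one of the points $q_j$. Giving $u$ to every $p_j$ and $-u$ to every $q_j$ yields (iii). ∎

Combining Theorem 3.3, Proposition 4.3 and Theorem 4.5 settles the question for all $\ell_p$ norms.

**Corollary 4.6.** *For the $\ell_p$ norm on $\mathbb R^n$, $n\ge2$, the optimal clustering is unique for almost all data, for every $m$ and $k$, if and only if $1<p<\infty$.*

### 4.2. Random Data

A large random sample contains many isolated copies of any fixed open pattern. This device is standard in the probabilistic study of geometric optimization; see, for example, [4]. The difficulty here is that an optimal solution need not give exactly $k_0$ centers to a copy of a switch. We overcome it by using copies of several sizes.

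**Theorem 4.7.** *Let $\rho$ be a polyhedral norm on $\mathbb R^n$ with $n\ge3$, or the taxicab or maximum norm on $\mathbb R^2$. Let $0<\delta<1/2$. There is $\gamma>0$ such that the following holds for all large $m$. If $a^1,\dots,a^m$ are independent and uniform in $[0,1]^n$, then with probability at least $1-e^{-\gamma m}$,*
$$N_k(a)\ge2^{\gamma m}\quad\text{for every }k\text{ with }\delta m\le k\le(1-\delta)m.$$

*Proof.* Fix a switch $\mathcal U$ with parameters $m_0,k_0,\alpha,\beta$. Rescale the cube to have volume $m$. Almost surely $a\in\mathcal D$. All constants below are independent of $m$ and $k$.

We use McDiarmid's inequality [9]: if a function of $m$ independent variables changes by at most $c$ when one variable changes, then it falls at least $t$ below its mean with probability at most $\exp(-2t^2/(mc^2))$.

*Step 1: an additional center saves a bounded amount.* Take a global solution with $k+1$ centers. Comparing each center with a demand point of its block shows that its distance from the cube is at most the diameter of the cube. So all centers lie in a ball of volume $O(m)$.

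At least $\delta m/2$ blocks have at most $2/\delta$ points. By a volume comparison, two of their centers are within a constant distance of each other. Removing one of these two gives
$$V_k(a)-V_{k+1}(a)\le L\tag{10}$$
for a constant $L$.

In a global solution with $k$ centers, every demand point is therefore within $L$ of its center. Otherwise, adding a center at that point would violate (10). Hence each block of an optimal clustering has diameter at most $2L$.

*Step 2: removing a center costs a definite amount.* Choose $\eta>0$ so that a ball of radius $2\eta$ has volume at most $\delta/2$. Let $Z$ be the largest number of demand points with mutual distances greater than $2\eta$.

A given point has another within $2\eta$ with probability at most $\delta/2$. Thus $\mathbb EZ\ge(1-\delta/2)m$. Moving one point changes $Z$ by at most $1$, so $Z\ge(1-\delta)m\ge k$ except with exponentially small probability. In that event, any $k-1$ centers leave some demand point at distance greater than $\eta$. Therefore
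$$V_{k-1}(a)-V_k(a)\ge\eta.\tag{11}$$

*Step 3: there are many isolated copies at each scale.* Put $s_t=(\eta/\alpha)(\beta/\alpha)^t$, and fix an integer $T\ge0$ with $\beta s_T\ge L$. Choose $R$ so that all points of all tuples in $s_t\mathcal U$, $0\le t\le T$, are at distance greater than $2L$ from the complement of $(-R/2,R/2)^n$. Place $\lfloor m^{1/n}/R\rfloor^n$ disjoint translates of this cube, called *cells*, inside the large cube.

A cell has *type $t$* if it contains exactly $m_0$ demand points whose positions relative to its midpoint form, in some order, a tuple in $s_t\mathcal U$. The probability of this event is at least
$$\binom m{m_0}m^{-m_0}\,s_t^{nm_0}\operatorname{vol}(\mathcal U)\Big(1-\frac{R^n}m\Big)^{m-m_0},$$
which has a positive limit. Moving one point changes the number of cells of type $t$ by at most $2$. So there is $\gamma_0>0$ such that, except with exponentially small probability, each type $0,\dots,T$ occurs in at least $\gamma_0m$ cells.

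*Step 4: at some scale, every copy receives $k_0$ centers.* Assume the events of Steps 2 and 3, which do not depend on $k$. Fix an optimal clustering. By Step 1, no block contains points both inside and outside a typed cell. If a cell of type $t$ contains $j$ blocks, these form an optimal $j$-clustering of its points.

Call the cell *underserved* if $j<k_0$. By (5), one more center would then save more than $\beta s_t$. Call it *overserved* if $j>k_0$. One fewer center would then cost less than $\alpha s_t$. Three facts follow.

- No cell of type $T$ is underserved, by (10).
- No cell of type $0$ is overserved, by (11) and $\alpha s_0=\eta$.
- An underserved cell of type $t-1$ and an overserved cell of type $t$ cannot coexist. Since $\beta s_{t-1}=\alpha s_t$, transferring one center would lower the total cost.

Let $t$ be the least type with no underserved cell. By the second and third facts, it has no overserved cell either. Every cell of type $t$ thus contains exactly $k_0$ blocks.

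In each such cell we may independently choose either of its two optimal clusterings. This gives at least $2^{\gamma_0m}$ optimal clusterings of the whole sample. Taking $\gamma>0$ small enough completes the proof. ∎

By Theorem 3.1, these clusterings almost surely belong to different connected components of the global solution set, even after permutations of the centers are identified.

## 5. Conclusion

For almost all data, global solutions of the unconstrained generalized multi-source Weber problem have no ties, whatever the gauge. For strictly convex gauges the optimal clustering is also unique, and the value of a local solution determines its natural clustering. For polyhedral norms in dimension at least three, and for the planar taxicab and maximum norms, nonuniqueness survives perturbation. It is typical for large random instances with proportionally many centers.

We have not classified all gauges. Proposition 3.4 settles the question about local solutions for planar norms. The question about global solutions remains open for general polygonal norms in the plane and for nonsymmetric polytopes.
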